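# A sharp pairwise purity threshold for non-negative matrix factorization without pure pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider factoring a data matrix $X$ into a non-negative product $AS$ when no column of $A$ need appear in the data. The endmembers (columns of $A$) are assumed linearly independent, and the abundances (columns of $S$) sum to one. We say that $S$ has pairwise purity at least $p$ if, for every two endmembers, some pixel contains a fraction at least $p$ of the first and none of the second. We show that $p=2/3$ is a sharp threshold. For every fixed $p>2/3$ there is at most one such factorization, and a sequence of linear programs computes it exactly in polynomial time, regardless of the coherence of $A$. The method is stable under sufficiently small noise. At $p=2/3$ uniqueness can fail, and for every fixed $p<2/3$ the factorization problem is NP-hard. If the requirement of zero abundances is dropped, the problem is NP-hard at every purity level below one.

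## I. Introduction

Convex methods for non-negative matrix factorization (NMF) usually rest on the pixel purity assumption, which says that every material occurs unmixed somewhere in the data. Esser, Möller, Osher, Sapiro and Xin [1] showed that under this assumption a convex model recovers the endmembers of distinct, noise-free data exactly, however coherent they are. They closed by asking for an extension to data in which purity holds only approximately. In this work we give such an extension that keeps both exactness and independence of coherence, and we find the purity level at which it becomes impossible.

The rest of the introduction describes the problem, the results and earlier work. Section II presents the convex model. Section III proves exact recovery and stability above the threshold, and Section IV shows what fails at and below it. Two longer proofs are given in the appendices.

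### A. Summary of the problem and geometric interpretation

Let $X\in\mathbb R^{m\times d}$ be non-negative, with rank $n\ge2$ and with columns $X_j$ (the pixels) scaled to sum to one. A *normalized factorization* is a product $X=AS$ in which $A\in\mathbb R^{m\times n}$ and $S\in\mathbb R^{n\times d}$ are non-negative with columns summing to one. In particular, the endmembers are linearly independent. We identify factorizations that differ only in the order of the endmembers.

Define the *pairwise purity* of $S$ by
$$
\pi(S)=\min_{i\ne l}\ \max\{S_{i,j}: S_{l,j}=0\},
$$
where a maximum over the empty set is zero. Thus, for $p>0$, the condition $\pi(S)\ge p$ says that every ordered pair $i\neq l$ has a pixel $j$ with
$$
S_{i,j}\ge p,\qquad S_{l,j}=0. \tag{1}
$$
We call such a pixel a *witness* for $(i,l)$. Pixel purity is the case $\pi(S)=1$. For $p<1$ a witness may contain $n-1$ of the $n$ materials. We are not told which pixels are witnesses, and the remaining pixels are arbitrary mixtures.

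Geometrically, the data lie in an unknown simplex, and (1) asks that each facet touch the data near each of its corners. The corners themselves can be empty.

Linear independence cannot be omitted when $p<1$. Place four endmembers at the corners of a square and shrink the square by the factor $p$ about its center. The center is the midpoint of either diagonal, so the shrunken corners, each listed twice, have abundances satisfying (1). They are also pure pixels for the smaller square.

### B. The proposed approach

We look for the rows of $S$, which are non-negative vectors in the row space of $X$. Without pure pixels there are many other such vectors. However, after a suitable normalization, none of them can fall far below a true row at one pixel unless it also rises above that row at another. The ratio of the two deviations is at most
$$
b=\frac{1-p}{2p-1}, \tag{2}
$$
and $b<1$ precisely when $p>2/3$. An upper bound on a row therefore yields a more accurate lower bound by linear programming, and this in turn yields a better upper bound.

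For normalized factorizations we obtain the following picture.

| Assumption on $S$ | Conclusion |
|---|---|
| $\pi(S)\ge p$, fixed $p>2/3$ | Unique in this class and computable exactly in polynomial time (Theorem III.5) |
| $\pi(S)=2/3$ | Not unique in general, for every $n\ge3$ (Theorem IV.2) |
| $\pi(S)\ge p$, fixed $p<2/3$ | NP-hard (Theorem IV.3a) |
| Every row of $S$ has an entry at least $p$, fixed $p<1$ | NP-hard (Theorem IV.3b) |

The last line shows that approximate purity alone does not make exact factorization tractable. Above the threshold we also prove an error bound that is linear in the noise, provided the noise is small relative to the conditioning of $A$ and to $(3p-2)^2$ (Theorem III.6).

### C. Applications and related work

In hyperspectral imaging, (1) says that no single material contaminates all the pixels that are rich in another. In blind source separation, it says that each source vanishes somewhere in the region dominated by each other source.

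This can require far less data than pixel purity. Suppose that pixels are independent, that each has a uniformly chosen main material of abundance at least $0.7$, and that every other material is independently absent with probability $1/2$. A union bound gives $\pi(S)\ge0.7$ with probability at least $1-n^2e^{-d/(2n)}$. Hence $O(n\log n)$ pixels suffice for exact recovery, although a pixel is pure with probability only $2^{1-n}$.

Robust pure pixel algorithms [2]–[5] can treat impurity as noise. They return data columns, so they do not recover endmembers that are absent from the data. Post-processing for partially overlapping sources is studied in [6].

The closest polynomial-time result we know is due to Ge and Zou [7]. Their subset-separability is the condition $\pi(S)>0$, which they show is necessary for a factorization to be unique or to have minimal volume. Their algorithm needs two further assumptions: certain faces must be spanned by data and contain a data point interior to the others, and the data must satisfy a general position condition. We need neither, and use dominance instead. Abdolali and Gillis [8] identify facets by the number of points they contain, with algorithms that can take exponential time.

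Under the sufficiently scattered condition [9], the true simplex is the enclosing simplex of minimum volume [10], [11], and a robust version is proved in [12]. These results concern global solutions of a non-convex problem. The convex alternative in [13] requires enumerating the facets of the data hull. Sufficient scattering allows much more heavily mixed data than we do. On the other hand, Section III-C shows that volume minimization can fail at pairwise purity arbitrarily close to one, so neither condition contains the other.

For three endmembers the value $2/3$ is known from the hexagon example of Laurberg et al. [14] and from [10]. What is new here, to our knowledge, is that it governs both uniqueness and computation under (1) for an arbitrary number of endmembers.

Several ingredients have precedents. Linear programming over the non-negative part of the row space is used with pure pixels in [15], and normalizing at one data column is used in [16]. Facets are fitted to pixels near the corners in [17]. Common tangents to *given* well separated sets are studied in [18], whereas our method never groups the pixels. The iteration is in the spirit of discounted value iteration [19]. The hardness proof follows Vavasis [20] in encoding each Boolean variable by a planar instance with two solutions.

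## II. Convex abundance detection model

Throughout Sections II and III, $X=AS$ is a normalized factorization with $\pi(S)\ge p>2/3$, and $b$ is given by (2). Note that
$$
1-b=\frac{3p-2}{2p-1}\ge 3p-2 .
$$
Inequalities between vectors are entrywise, and a scalar added to a vector is added to every entry.

### A. Convexification using a seed pixel

Let $\mathcal R$ be the row space of $X$. It equals the row space of $S$ and contains the constant vectors. Write $S^i$ for row $i$ of $S$, and set
$$
u_i=\max_j S_{i,j}\in[p,1],\qquad f^i=S^i/u_i .
$$
We call $f^1,\dots,f^n$ the *abundance maps*. They determine the factorization: the $u_i$ are the unique solution of $\sum_i u_if^i=1$, and $A$ is then the unique solution of $AS=X$.

Let $\mathcal H=\mathcal R\cap[0,1]^d$. Given a *seed* pixel $q$ and a vector $v\in[0,1]^d$, define
$$
\mathcal F(q,v)=\{h\in\mathcal H: h_q=1,\ h\le v\},\qquad
L_j(q,v)=\min_{h\in\mathcal F(q,v)}h_j . \tag{3}
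$$
The seed is a guess for a pixel at which some abundance map equals one, and $v$ is the current upper bound on that map.

When $\mathcal F(q,v)$ is non-empty, the duals of these $d$ linear programs together form the convex model
$$
\min_{\mu\in\mathbb R^{1\times d},\ T\in\mathbb R^{d\times d}}\ \sum_{j',j}v_{j'}\max(-T_{j',j},0)-\sum_j\mu_j
\quad\text{such that}\quad X=X_q\mu+XT .
$$
As in [1], the data serve as their own dictionary. Here negative coefficients are allowed, and they are cheap on pixels believed to contain little of the material being sought.

### B. The selection rule

We try every seed, and wrong seeds can produce spurious candidates. To remove them, fix a tolerance $\tau\ge0$ and put
$$
\rho(g,h)=\max\{h_j: g_j\le\tau\},
$$
again with value zero for an empty set. We say that $g$ *rejects* $h$ if
$$
\rho(h,g)\le\tfrac12\qquad\text{and}\qquad\rho(g,h)>\rho(h,g)+3\tau . \tag{4}
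$$

### C. Numerical optimization

To treat rounding and noise together, we allow $\mathcal H$ in (3) to be any polytope in $[0,1]^d$ with the following two properties, for some $\eta>0$.

- **(H1)** Every abundance map belongs to $\mathcal H$.
- **(H2)** For every $h\in\mathcal H$ there is $\bar h\in\mathcal R$ with $h\le\bar h\le h+\eta$.

The choice $\mathcal R\cap[0,1]^d$ has both properties for every $\eta$. Set $\tau=4\eta/(1-b)$, and let $K$ be the least positive integer with $b^K\le\eta$. Write $\lceil\cdot\rceil_\eta$ for rounding up to a multiple of $\eta$. The algorithm has three steps.

1. For each seed $q$, start from $v^0=1$ and $r_0=1$. For $k=0,\dots,K-1$ set
$$
v^{k+1}=\min\big(1,\ \lceil L(q,v^k)+br_k+2\eta\rceil_\eta\big),\qquad r_{k+1}=br_k+3\eta . \tag{5}
$$
Abandon the seed if any of the sets $\mathcal F(q,v^0),\dots,\mathcal F(q,v^K)$ is empty. Otherwise add any element of $\mathcal F(q,v^K)$ to a list of candidates.
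2. Simultaneously remove all candidates that are rejected by some candidate.
3. Return a maximal subset of the survivors whose pairwise $l_\infty$ distances exceed $1/3$.

This requires $O(d^2K)$ linear programs, where $K=O(1+\log(1/\eta)/(3p-2))$.

## III. The connection between pairwise purity and exact recovery

### A. Noise-free data

Fix a map $f=f^i$ and a non-negative vector $h=z^TS\in\mathcal R$. Let
$$
B=\max\{h_j:f_j=0\}.
$$
We will see that $B$ controls how far $h$ is from a multiple of $f$.

Let $z_-$ and $z_+$ be the smallest and largest of the coefficients $z_l$ with $l\ne i$. Take a witness for $(l,i)$ with $z_l=z_-$, and another with $z_l=z_+$. Neither contains material $i$, so evaluating $h$ at them gives
$$
pz_-+(1-p)z_+\ge0,\qquad pz_++(1-p)z_-\le B .
$$
Eliminating one unknown at a time, and using $p^2-(1-p)^2=2p-1$, we find
$$
z_-\ge-bB,\qquad z_+\le(1+b)B .
$$
Write $u=u_i$. The rows other than $S^i=uf$ sum to $1-uf$, so
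$$
z_iuf-bB(1-uf)\ \le\ h\ \le\ z_iuf+(1+b)B(1-uf).
$$
Put $\lambda=z_iu+(1+b)B(1-u)$. The right side equals $\lambda f+(1+b)B(1-f)$, and the left side equals
$$
\Big(\lambda+B\,\frac{u-p}{2p-1}\Big)f-bB .
$$
Since $u\ge p$, we have proved the following.

**Lemma III.1.** *Let $f$ be an abundance map, let $h\in\mathcal R$ be non-negative, and let $B=\max\{h_j:f_j=0\}$. There is a number $\lambda$ such that*
$$
\lambda f-bB\ \le\ h\ \le\ \lambda f+(1+b)B(1-f). \tag{6}
$$

We use two consequences. If $f_q=1$, the upper bound gives $\lambda\ge h_q$. Therefore
$$
f_q=1,\quad h_q\ge1\quad\Longrightarrow\quad h\ge f-bB . \tag{7}
$$
Also, each entry of the upper bound is a convex combination of $\lambda$ and $(1+b)B$. Therefore
$$
\max_jh_j\ge1,\quad (1+b)B<1\quad\Longrightarrow\quad\lambda\ge1\ \text{ and }\ h\ge f-bB . \tag{8}
$$

Implication (7) explains the iteration. Suppose $f_q=1$ and $f\le v\le f+r$. Every $h\in\mathcal F(q,v)$ then has $B\le r$, and $f$ itself is feasible. Hence $f-br\le L(q,v)\le f$, and $L(q,v)+br$ is a new upper bound on $f$ with error at most $br$.

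To analyze the selection rule, we also need to attach a true map to an arbitrary candidate. Let
$$
\gamma=\frac{1-p}{p}=\frac b{1+b}<\frac12 .
$$

**Lemma III.2.** *If $h\in\mathcal R$ is non-negative and $\max_jh_j\ge1$, then some abundance map satisfies $f\le h+\gamma$.*

*Proof.* Write $h=z^TS$ and let $z_i$ be the largest coefficient. Each $h_j$ is a convex combination of the coefficients, so $z_i\ge1$. For $l\ne i$, a witness for $(l,i)$ gives $pz_l+(1-p)z_i\ge0$, that is, $z_l\ge-\gamma z_i$. Hence
$$
h\ge z_i\big(S^i-\gamma(1-S^i)\big)=z_i(S^i/p-\gamma)\ge z_i(f^i-\gamma).
$$
It follows that $f^i-\gamma\le h/z_i\le h$. ∎

**Lemma III.3.** *Take $\tau=0$, and let $h\in\mathcal R$ be non-negative with $\max_jh_j=1$. Then $h$ rejects no abundance map. If $h$ is not an abundance map, some abundance map rejects it.*

*Proof.* Let $f$ be an abundance map, so that $B=\rho(f,h)$. If $B\le1/2$, then $(1+b)B<1$, and (8) gives
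$$
\rho(h,f)\le b\,\rho(f,h). \tag{9}
$$
Thus $h$ cannot reject $f$.

Now suppose $h$ is not an abundance map, and take $f$ from Lemma III.2. Then $\rho(h,f)\le\gamma<1/2$. We have $B>0$, since otherwise (6) gives $h=\lambda f$ and hence $h=f$. If $B>1/2$, then $B>\rho(h,f)$. If $B\le1/2$, the same inequality follows from (9). In both cases $f$ rejects $h$. ∎

These arguments persist in the presence of small errors. The proof of the next lemma is in Appendix A.

**Lemma III.4.** *Assume (H1), (H2) and $\omega:=60\eta/(1-b)^2\le1/6$. The algorithm of Section II-C returns exactly $n$ vectors, one within $l_\infty$ distance $\omega$ of each abundance map.*

We can now state the main result.

**Theorem III.5.** *A matrix $X$ has at most one normalized factorization with $\pi(S)>2/3$. Given a rational $X$ and a rational $p\in(2/3,1]$, a deterministic algorithm either computes exactly the normalized factorization with $\pi(S)\ge p$ or correctly reports that none exists. Its running time is polynomial in the input length and in $1/(3p-2)$.*

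*Proof.* Consider two such factorizations, and take $p$ to be the smaller of their pairwise purities. They have the same row space $\mathcal R$. Suppose a map $h$ of the second is not a map of the first. By Lemma III.3, some map $f$ of the first rejects $h$. The same lemma applied to the second factorization says that $f$ cannot reject $h$. So the two sets of maps coincide, and hence so do the factorizations.

For the algorithm, suppose the factorization exists. Scale $n$ independent rows of $X$ to form an integer matrix $Y$, and let $D=n!\max_{i,j}|Y_{i,j}|^n$. Fix $i$. Let $J$ list $n$ pixels: in position $i$ a pixel where $f^i=1$, and in each position $l\ne i$ a witness for $(l,i)$. The submatrix $S_J$ is strictly diagonally dominant by columns. Thus $Y_J$ is invertible and
$$
f^i=e_i^TY_J^{-1}Y .
$$
Every entry of $f^i$ is therefore a fraction with denominator at most $D$.

Run the algorithm with $\mathcal H=\mathcal R\cap[0,1]^d$, choosing $\eta$ so that $\omega=1/(6D^2)$. Distinct fractions with denominators at most $D$ differ by at least $1/D^2$, so continued fractions recover the maps exactly from the output. We then solve for the $u_i$ and for $A$.

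The rounding in (5) keeps every linear program of polynomial size. Linear programming and continued fraction rounding take polynomial time [21], and $K$ is polynomial in the input length and in $1/(3p-2)$. Finally, we check that the result is a normalized factorization with $\pi(S)\ge p$. If any step or this check fails, no such factorization exists. ∎

The value of $p$ need not be known. One can halve the trial value of $3p-2$ until the check succeeds. Notice also that the linear programs depend on $X$ only through its row space, so the coherence of $A$ plays no role.

### B. Noise in the data

With noise, the conditioning of $A$ must enter. The abundance maps can nevertheless be estimated with constants that do not depend on $m$, $n$ or $d$.

**Theorem III.6.** *Let $X=AS$ be a normalized factorization with $\pi(S)\ge p>2/3$, and suppose $\|Az\|_1\ge\alpha\|z\|_1$ for all $z$, where $\alpha>0$. Let $\tilde X$ satisfy $\|\tilde X_j-X_j\|_1\le\varepsilon$ for all $j$, where $\varepsilon>0$ and*
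$$
\omega_\varepsilon:=\frac{360\,\varepsilon}{\alpha(3p-2)^2}\le\frac16 .
$$
*From rational $\tilde X,p,\alpha,\varepsilon$ one can compute the number $n$ and estimates that, after reordering, satisfy*
$$
\|\hat f^i-f^i\|_\infty\le\omega_\varepsilon,\qquad\|\hat A_i-A_i\|_1\le19\,n\,\omega_\varepsilon\qquad(i=1,\dots,n).
$$
*The running time is polynomial in the input length and in $1/(3p-2)$.*

*Proof.* Use the polytope
$$
\mathcal H=\Big\{h\in[0,1]^d:\ \|h-\xi^T\tilde X\|_\infty\le\frac{3\varepsilon}{2\alpha}\ \text{ for some }\xi\text{ with }\|\xi\|_\infty\le\frac3{2\alpha}\Big\}.
$$
On the range of $A$ with the $l_1$ norm, the functional $Az\mapsto z_i/u_i$ has norm at most $3/(2\alpha)$. It extends to a vector $\xi$ with the same bound. Since $\xi^TX=f^i$, property (H1) follows. Any $h\in\mathcal H$ is within $3\varepsilon/\alpha$ of $\xi^TX$, so $\bar h=\xi^TX+3\varepsilon/\alpha$ verifies (H2) with $\eta=6\varepsilon/\alpha$. Lemma III.4 now gives $n$ and the first estimate.

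Let $F$ and $\hat F$ have rows $f^i$ and $\hat f^i$, and put $W=A\operatorname{diag}(u)$, so that $X=WF$. By linear programming, choose $\hat W\ge0$ with column sums in $[2/3,1]$ to minimize $\max_j\|\tilde X_j-\hat W\hat F_j\|_1$. The matrix $W$ is feasible and has value at most $\varepsilon+n\omega_\varepsilon$. The triangle inequality then gives
$$
\|(\hat W-W)F_j\|_1\le2(\varepsilon+n\omega_\varepsilon)\quad\text{for all }j .
$$
Let $J$ list, for each $i$, a pixel where $f^i=1$. Diagonal dominance gives $\|S_Jz\|_1\ge(2p-1)\|z\|_1$. Hence $F_J^{-1}=S_J^{-1}\operatorname{diag}(u)$ has $l_1$ operator norm at most $3$, and each column of $\hat W-W$ has norm at most $6(\varepsilon+n\omega_\varepsilon)$.

Set $\hat A_i=\hat W_i/\|\hat W_i\|_1$. This normalization multiplies the bound by at most $2/u_i\le3$. Since $\alpha\le1$, we have $18\varepsilon\le\omega_\varepsilon$, and the second estimate follows. ∎

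The theorem also covers witnesses in which the materials that should be absent occur in traces of total abundance at most $\varepsilon/2$. Reassigning these traces to the main material moves the pixel by at most $\varepsilon$.

The factor $n$ in the endmember error is unavoidable for fixed $p<1$. Suppose $(n-1)\varepsilon/2\le1-p$. For each $i\ne l$, take the pixel in $\mathbb R^n$ with entry $0$ in position $l$, entry $\varepsilon/2$ in every position other than $i$ and $l$, and the remaining mass in position $i$.

These data are noise-free for $A=I$, with pairwise purity at least $p$. They are also pure pixels with noise $\varepsilon$ for the matrix $A'$ that has off-diagonal entries $\varepsilon/2$ and column sums one. Both matrices satisfy the hypothesis with $\alpha=1/3$, and $\|A_i-A_i'\|_1=(n-1)\varepsilon$.

### C. Comparison with volume minimization

Fix $p\in(2/3,1)$ and take $n$ with $(n-3)(1-p)>2p$. Let the columns of $S$ be
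$$
pe_i+(1-p)e_c,\qquad 1\le i\le n,\quad c\in\{1,2,3\}\setminus\{i\}.
$$
Then $\pi(S)\ge p$, because $c$ can be chosen to avoid any given $l$. Moreover $S^1+S^2+S^3\ge1-p$.

For small $\delta>0$, form a new matrix whose first row is
$$
(1-\delta p)S^1+\delta\big(S^1+S^2+S^3-(1-p)\big).
$$
Its second and third rows are those of $S$ multiplied by $1-\delta p$, and its remaining rows are those of $S$ multiplied by $1+\delta(1-p)$. This matrix is non-negative with column sums one. It equals $ES$ for a triangular matrix $E$, and for small $\delta$,
$$
\det E=(1-\delta p)^2\big(1+\delta(1-p)\big)^{n-3}>1 .
$$
If $A$ has positive entries and $\delta$ is small enough, $(AE^{-1})(ES)$ is a normalized factorization of smaller volume. Thus the true simplex is not even a local minimizer of volume, although Theorem III.5 recovers it exactly.

## IV. Data at and below the threshold

### A. Two triangles

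Let $\Pi=\{w\in\mathbb R^3:w_1+w_2+w_3=1\}$. For rational $t\in(0,1]$ put
$$
y=(1+t,-1,-t)^T,\qquad U=I-\frac{2yy^T}{\|y\|_2^2}.
$$
The reflection $U$ preserves $\Pi$ and fixes the center of $\Delta^+=\operatorname{conv}(e_1,e_2,e_3)$. Let $\Delta^-=U\Delta^+$. These two equilateral triangles are distinct, because the maxima of $\langle y,\cdot\rangle$ on them are $1+t$ and $1$. Define
$$
P=\Delta^+\cap\Delta^-,\qquad Q=\operatorname{conv}(\Delta^+\cup\Delta^-).
$$

Choose a rational matrix $G$ whose columns sum to one and for which $Q=\{w\in\Pi:Gw\ge0\}$. The column sums can be arranged by scaling down the inequalities defining $Q$ and adding one redundant row. Since $Q$ is bounded, $G$ is injective. Let $M$ be the rank three matrix with columns $Gv$, where $v$ ranges over the vertices of $P$.

**Lemma IV.1.** *Up to scaling and order, $M$ has exactly two non-negative factorizations with three endmembers. Their endmembers are the vectors $Gw$, with $w$ ranging over the vertices of $\Delta^+$ or of $\Delta^-$.*

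*Proof.* Three endmembers must span the range of $G$. After scaling, they are therefore the images under $G$ of the vertices of a triangle $\Delta$ with $P\subseteq\Delta\subseteq Q$. Conversely, every such triangle gives a factorization.

The polygon $P$ contains the common inscribed disc of $\Delta^\pm$, of radius $r$ say. The polygon $Q$ lies in the concentric disc of radius $2r$. A triangle containing the first disc has area at least $3\sqrt3r^2$. A triangle in the second has area at most $3\sqrt3r^2$, with equality only if it is equilateral and inscribed. So $\Delta$ is equilateral and inscribed in the outer circle. This circle meets $Q$ only at the vertices of $\Delta^\pm$, and one vertex determines an inscribed equilateral triangle. ∎

For $t=1$ we have $\Delta^-=\{w\in\Pi:w\le2/3\}$, and the vertices of $P$ are the six permutations of $(2/3,1/3,0)$. This is the hexagon of [14]. Since $UP=P$, both factorizations have pairwise purity $2/3$. Taking the direct sum of $M$ with an identity matrix gives the following.

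**Theorem IV.2.** *For every $n\ge3$ there is a matrix of rank $n$ with two different normalized factorizations of pairwise purity $2/3$.*

### B. Computational hardness

Many copies of $M$ can be coupled with an arbitrarily small loss of purity. This turns the ambiguity into a computational obstacle. The construction is in Appendix B.

**Theorem IV.3.** *Let the input be a rational non-negative matrix $X$ with column sums one, and let $n$ be its rank. In each of the following cases, it is NP-hard to distinguish inputs with the stated property from inputs that have no non-negative factorization with $n$ endmembers.*

*(a) For any fixed $p<2/3$: $X$ has a normalized factorization with $\pi(S)\ge p$.*

*(b) For any fixed $p<1$: $X$ has a normalized factorization in which every row of $S$ has an entry at least $p$.*

In particular, unless $\mathrm P=\mathrm{NP}$, neither assumption allows a polynomial-time algorithm that always returns an exact non-negative factorization with $n$ endmembers, even if any such factorization is accepted.

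## V. Future research

For linearly independent endmembers and normalized abundances, pairwise purity above $2/3$ can replace pure pixels in exact convex unmixing, and this constant cannot be lowered. We do not know the complexity at exactly $p=2/3$, or whether the dependence of the running time on $1/(3p-2)$ can be removed. The algorithm solves many linear programs and we have not tested it numerically, so a practical version would need a better way to choose seeds. It would also be useful to allow outliers, as the extended model of [1] does, and to find the threshold when witnesses can exclude any prescribed set of several materials.

## Appendix A. Proof of Lemma III.4

We have $\eta\le\tau/4$ and $\omega=15\tau/(1-b)$. The assumption $\omega\le1/6$ gives $\tau\le(1-b)/90$. Every candidate has largest entry one.

*Every map has a nearby candidate.* Let $f$ be a map and let $q$ be a seed with $f_q=1$. We show by induction that
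$$
f\le v^k\le f+r_k .
$$
This holds for $k=0$. If it holds for $k$, then $f\in\mathcal F(q,v^k)$ by (H1). For any $h\in\mathcal F(q,v^k)$, the vector $\bar h$ from (H2) is non-negative, has $\bar h_q\ge1$, and is at most $r_k+\eta$ wherever $f$ vanishes. By (7),
$$
h\ge\bar h-\eta\ge f-br_k-2\eta . \tag{10}
$$
Thus $f-br_k-2\eta\le L(q,v^k)\le f$, and (5) gives the claim for $k+1$.

Extend the recursion for $r_k$ by one step. Since $r_k\le b^k+3\eta/(1-b)$, both $r_K$ and $r_{K+1}$ are at most $\tau$. The induction claim and (10), both at $k=K$, show that the candidate from this seed is within $\tau$ of $f$.

*Nearby candidates survive.* Let $g$ be a candidate within $\tau$ of a map $f$, and let $h$ be a candidate with $\rho(g,h)\le1/2$. Put $B=\max\{\bar h_j:f_j=0\}$. Since $f_j=0$ implies $g_j\le\tau$, we have $B\le\rho(g,h)+\eta$. Consequently
$$
(1+b)B\le\frac{1+b}2+2\eta<1 ,
$$
and (8) applies to $\bar h$. At any pixel with $h_j\le\tau$ it gives
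$$
g_j\le f_j+\tau\le\bar h_j+bB+\tau\le b\,\rho(g,h)+2\tau+2\eta .
$$
Hence
$$
\rho(h,g)\le b\,\rho(g,h)+3\tau , \tag{11}
$$
so $h$ does not reject $g$. A candidate $h$ with $\rho(g,h)>1/2$ cannot reject $g$ either.

*Every survivor is near a map.* Let $h$ survive. By Lemma III.2, there is a map $f\le\bar h+\gamma$. Let $g$ be a candidate within $\tau$ of $f$. Then $\rho(h,g)\le\gamma+3\tau$. Moreover,
$$
\frac12-\gamma=\frac{1-b}{2(1+b)}\ge\frac{1-b}4\ge6\tau .
$$
So the first condition in (4) holds. Since $g$ does not reject $h$, the second must fail, and
$$
\rho(g,h)\le\rho(h,g)+3\tau\le\gamma+6\tau\le\tfrac12 .
$$
We may therefore use (11), which yields $\rho(g,h)\le b\rho(g,h)+6\tau$. With $B$ defined as above, it follows that $B\le7\tau/(1-b)$.

Apply (6) to $\bar h$. We have $\lambda\ge1$ by (8). Evaluating the lower bound at a pixel where $f=1$ gives $\lambda\le1+\eta+B$. Therefore
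$$
f-B-\eta\le h\le f+2B+\eta ,
$$
and $\|h-f\|_\infty\le15\tau/(1-b)=\omega$.

*Exactly one survivor is kept for each map.* Two different maps differ by at least $p$ at a witness. Survivors near the same map are within $2\omega\le1/3$ of each other. Survivors near different maps are at distance at least $p-2\omega>1/3$. The last step of the algorithm therefore keeps exactly one for each map. ∎

## Appendix B. Proof of Theorem IV.3

We reduce from 3-SAT with three distinct variables in each clause. Let the formula have $V$ variables, indexed by $a$, and $C$ clauses, indexed by $c$. Write $a\in c$ if variable $a$ occurs in clause $c$. We use the notation of Section IV-A. The parameter $t$ and a rational $\kappa>0$ will be chosen at the end.

*Costs for the two triangles.* Define
$$
\varphi^+(w)=\langle|y|,w\rangle,\qquad\varphi^-(w)=\varphi^+(Uw),
$$
where $|y|$ is taken entrywise. For $\sigma\in\{+,-\}$, the linear function $\varphi^\sigma$ agrees with $|\langle y,\cdot\rangle|$ at the vertices of $\Delta^\sigma$. Therefore
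$$
|\langle y,w\rangle|\le\varphi^\sigma(w)\le2\qquad(w\in\Delta^\sigma). \tag{12}
$$
Since $\langle|y|,y\rangle=2t$, we also have
$$
\varphi^+(w)-\varphi^-(w)=\frac{4t}{\|y\|_2^2}\langle y,w\rangle . \tag{13}
$$
Choose a vertex $v^+$ of $P$ with $\langle y,v^+\rangle<0$, and let $v^-=Uv^+$. Then
$$
\theta_0:=\varphi^+(v^+)=\varphi^-(v^-)\ <\ \theta_1:=\varphi^-(v^+)=\varphi^+(v^-).
$$

*The data.* To parameters $w_1,\dots,w_V\in\mathbb R^3$ and $\zeta\in\mathbb R^C$ associate a spectrum $\Phi(w,\zeta)$. It has the bands $Gw_a$ for each variable $a$, and the two bands
$$
\zeta_c\pm\kappa\sum_{a\in c}\langle y,w_a\rangle
$$
for each clause $c$. The linear map $\Phi$ is injective. The pixels are its values at the following parameters, where unspecified parameters are zero.

1. For each clause $c$, take $\zeta_c=1$.
2. For each variable $a$ and each vertex $v$ of $P$, take $w_a=v$. For each clause $c$ containing $a$, take $\zeta_c=\kappa\max(\varphi^+(v),\varphi^-(v))$.
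3. For each clause $c$, take $w_a=v^+$ for its unnegated variables and $w_a=v^-$ for its negated variables. Take $\zeta_c=\kappa(\theta_0+2\theta_1)$, and $\zeta_{c'}=3\kappa\theta_1$ for all $c'\neq c$.

All pixels are non-negative by (12). Those of types 1 and 2 span the range of $\Phi$, so the rank is $n=3V+C$. We obtain $X$ by scaling each pixel to sum to one. Scaling does not affect the existence of a non-negative factorization, so we work with the unscaled pixels until the last step.

*A factorization gives a satisfying assignment.* Suppose there is a non-negative factorization with $n$ endmembers. They form a basis of the range of $\Phi$, so each has its own parameters $(w,\zeta)$. An endmember used in a pixel must vanish on every band where that pixel vanishes.

The type 1 pixels therefore force $C$ different endmembers with $w=0$. The endmembers used in the type 2 pixels of variable $a$ have $w_{a'}=0$ for all $a'\ne a$. These pixels restrict to $M$ on the bands of $a$, so at least three of those endmembers have $w_a\ne0$.

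These families are disjoint and account for at least $3V+C$ endmembers. Thus each variable has exactly three, and there are no others. By Lemma IV.1, after scaling, the three parameters $w_a$ belonging to variable $a$ are the vertices of $\Delta^{\sigma_a}$ for some sign $\sigma_a$. Declare $a$ true if $\sigma_a=+$.

Non-negativity of the two bands of a clause $c$ now shows that every endmember satisfies
$$
\zeta_c-\kappa\sum_{a\in c}\varphi^{\sigma_a}(w_a)\ge0 . \tag{14}
$$
Indeed, at most one $w_a$ is non-zero, and for it $\varphi^{\sigma_a}(w_a)=|\langle y,w_a\rangle|$. By linearity, every pixel satisfies (14) too.

In the type 3 pixel of $c$, a true literal contributes $\theta_0$ to the sum and a false literal contributes $\theta_1$. Since $3\theta_1>\theta_0+2\theta_1$, at least one literal is true.

*A satisfying assignment gives a factorization.* Let $\sigma_a$ be the signs of a satisfying assignment. Take the type 1 pixels as *clause endmembers*. For each variable $a$ and each vertex $x$ of $\Delta^{\sigma_a}$, take a *variable endmember* with $w_a=x$, with $\zeta_c=\kappa|\langle y,x\rangle|$ for the clauses containing $a$, and with all other parameters zero. These $n$ vectors are non-negative and linearly independent.

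Expand a pixel in this basis. Its coefficients on the endmembers of variable $a$ are the barycentric coordinates of $w_a\in P$ in $\Delta^{\sigma_a}$, or zero if $w_a=0$. Its coefficient on the endmember of clause $c$ is the left side of (14). This is non-negative for all three types of pixel, because each clause has a true literal. So we have a non-negative factorization.

*Purity.* Each variable endmember has $l_1$ norm at least one. By (12), each type 2 pixel has norm at most $1+4\kappa C$. After normalization, the abundance of a variable endmember in a type 2 pixel of its variable is therefore at least the corresponding barycentric coordinate divided by $1+4\kappa C$. Zero coefficients remain zero, and the clause endmembers have pure pixels.

For part (a), take $t=1$. Consider the endmember of variable $a$ at a vertex $x$ of $\Delta^\sigma$, where $\sigma=\sigma_a$. For either other vertex $x'$ of this triangle, $v=(2x+x')/3$ is a vertex of $P$. Its type 2 pixel has coefficient $2/3$ on our endmember. It has coefficient zero on the third endmember of $a$, on all endmembers of other variables, and on all clauses not containing $a$.

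It remains to exclude the clauses containing $a$. By (13), their coefficients vanish when $\sigma\langle y,v\rangle\ge0$. The function $\sigma\langle y,\cdot\rangle$ takes the values $2,-1,-1$ at the vertices of $\Delta^\sigma$. If its value at $x$ is $2$, either choice of $x'$ works. Otherwise choose $x'$ to be the vertex with value $2$, which gives $\langle y,v\rangle=0$. Thus every ordered pair has a witness, and
$$
\pi(S)\ge\frac{2}{3(1+4\kappa C)} .
$$
This is at least $p$ when $\kappa$ is a sufficiently small constant multiple of $1/C$.

For part (b), fix $p'$ with $\max(p,0)<p'<1$. As $t\to0$, the reflection $U$ tends to the matrix that exchanges the first two coordinates. Any fixed interior point of $\Delta^+$ therefore belongs to $P$ for small $t$. Hence we can fix a rational $t$, depending only on $p'$, such that each barycentric coordinate of $\Delta^+$ is at least $p'$ at some vertex of $P$. By symmetry the same holds for $\Delta^-$. Choosing $\kappa$ so that $p'/(1+4\kappa C)\ge p$ gives every row of $S$ an entry at least $p$.

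In both cases $X$ is rational and can be constructed in polynomial time. ∎
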